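# Exact Penalty Multipliers and Facet Counts of Random Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard constraints $Ax\le b$, $Bx=c$, $x\ge0$ can be replaced by linear penalties if the multiplier is large enough. Yan et al. use this conversion in prediction+optimization, and infer from tests on random non-negative data that a polynomial multiplier suffices. We determine, up to polynomial factors, the least multiplier that is valid for all right-hand sides. Suppose that there are $n$ variables, $\Theta(n)$ constraints with i.i.d. log-concave coefficients, and at most $(1-\delta)n$ equalities. Suppose also that either a budget equality $\sum_jx_j=1$ is added, or the coefficients are non-negative and there are $\Omega(n)$ equalities. With probability tending to one, the least multiplier is then within a polynomial factor of the number of facets of the cone of feasible right-hand sides, and this number is $e^{\Theta(n)}$. Thus one budget equality raises the multiplier of a random packing system from polynomial to exponential. For polytopes with i.i.d. log-concave coordinates in proportional dimension, the same argument shows that the pyramidal width is the reciprocal of the number of facets, up to polynomial factors.

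## 1 Introduction

In prediction+optimization, a model predicts the parameters of a mathematical program and is trained on the quality of the resulting decisions. Training requires derivatives of the optimal solution, and hard constraints make these awkward to obtain.

Yan et al. [1] therefore move every hard constraint into the objective, with a multiplier $\beta$ large enough that no violation is profitable. For non-negative inequality constraints and unit objectives, they give the bound $O(n^{1.5}/\sin p)$, where $p$ is the smallest angle between a coordinate axis and a constraint hyperplane. With general equalities, their bound involves an eigenvalue that they estimate numerically on uniform, half-normal and Beta(2,2) data. This leads to the empirical multiplier $O(n^{2.5}/\sin p)$. None of these bounds depends on the right-hand side.

In this paper, we ask how small such a multiplier can be on random data. The answer is governed by a combinatorial quantity: the number $f$ of linear inequalities needed to describe the feasible right-hand sides. For a packing system with $m$ rows, the description is $b\ge0$, so $f=m$. Equalities can make $f$ exponential, and the multiplier grows with it.

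We make three contributions. First, we bound the multiplier by $f$ times a polynomial, for independent coefficients with bounded densities and one positive equality row (Theorem 2). Second, for the log-concave models in the abstract, we prove that the multiplier is at least $f/(n\log n)$ and that $f=e^{\Theta(n)}$, with probability tending to one (Theorem 4). This rules out a polynomial bound for each of the three distributions above. Finally, we apply the results to random polytopes (Corollary 7). The closest earlier result, by Rademacher and Shu [4], shows that Gaussian polytopes are exponentially ill-conditioned with constant probability, without identifying the rate.

## 2 Preliminaries

### 2.1 Softened Hard Constraints

Let $A\in\mathbb R^{m_1\times n}$ and $B\in\mathbb R^{m_2\times n}$. Put $m=m_1+m_2$, and let $M$ be $A$ stacked on $B$, with nonzero rows $M_i$. We write $z^\pm=\max(\pm z,0)$, and unmarked norms are Euclidean. Consider

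$$\max_x\ \theta^Tx\quad\text{s.t.}\quad Ax\le b,\ Bx=c,\ x\ge0.\tag{1}$$

As in [1], violations are measured after normalizing the rows:

$$\pi(x)=\sum_i\frac{(A_ix-b_i)^+}{\|A_i\|}+\sum_i\frac{|B_ix-c_i|}{\|B_i\|}+\sum_jx_j^-.$$

The **optimal multiplier** $\beta^*$ is the infimum of all $\beta\ge0$ such that $\sup_x\{\theta^Tx-\beta\pi(x)\}$ equals the value of (1), for every $\|\theta\|\le1$ and every $(b,c)$ for which that value is finite.

### 2.2 The Cone of Feasible Right-Hand Sides

The *generators* are the columns $v_1,\dots,v_n$ of $M$ and the slack vectors $e_1,\dots,e_{m_1}\in\mathbb R^m$. Let $V$ be the matrix of all generators. Problem (1) is feasible exactly when $(b,c)$ lies in

$$\mathcal K=\{Vz:z\ge0\}.$$

Let $f$ be the number of facets of $\mathcal K$.

Call the system *regular* if $m\ge2$, $n\ge m_2\ge1$, the first row of $B$ is positive, and any $m$ generators are linearly independent. Then $\mathcal K$ is pointed and full-dimensional. Each facet contains exactly $m-1$ generators and has $m-1$ adjacent facets.

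We identify a facet with its inner unit normal $u$. Its *gap* is

$$g(u)=\min\{u^Tv_j:u^Tv_j>0\},$$

with $\min\emptyset=\infty$, and we put $g=\min_ug(u)$. Let $\Lambda\ge1$ be the least number with $|M_{ij}|\le\Lambda$ and $B_{1j}\ge1/\Lambda$ for all $i,j$, and put $Q=(n+m)\Lambda$.

### 2.3 Random Systems

The first row of $B$ may be the *budget row* $(1,\dots,1)$. All other rows are random.

**Smoothed model.** The random entries are independent, with arbitrary densities bounded by $\phi\ge1$. We assume that $m\ge2$, that $n\ge m_2\ge1$, and that the first row of $B$ is almost surely positive. Every square minor of $M$ is a nonzero polynomial in the random entries, so the system is almost surely regular.

**Log-concave model.** Fix $\delta\in(0,1/2]$ and a log-concave density $\nu$ on $\mathbb R$. The random entries are i.i.d. with density $\nu$. We assume that $m\le n/\delta$, that $m_2\le(1-\delta)n$, and that one of the following holds:

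- **(I)** The budget row is present and $m\ge\delta n$.
- **(II)** All rows are random, $\nu$ is supported on $[0,\infty)$, and $m_2\ge\delta n$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 3 Methodology

The plan is to relate both $\beta^*$ and $f$ to the smallest gap. Section 3.1 shows that $\beta^*$ is essentially $1/g$. Sections 3.2 and 3.3 show that $g$ is essentially $1/f$.

### 3.1 From Multipliers to Gaps

If the right-hand side lies on a facet, every variable whose column is off that facet must vanish. A column very close to the facet's hyperplane can nevertheless be used at almost no penalty. Up to polynomial factors, this is the only obstruction.

**Lemma 1.** *Every regular system satisfies*

$$\frac{\min_i\|M_i\|}{\sqrt m\,g}\le\beta^*\le\frac{Q^{10}}{\min(g,1)}.$$

### 3.2 Bounding the Multiplier from Above

A union bound over all hyperplanes spanned by generators would not see $f$. Instead, we vary one entry and order the supporting hyperplanes that its column crosses. After the $k$-th crossing, the cone has at least $k$ facets.

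**Theorem 2.** *In the smoothed model, for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$\beta^*\le4Q^{14}\phi f/\varepsilon.$$

Here $f$ is the facet count of the realized instance.

### 3.3 Bounding the Multiplier from Below

We hold out one column and place a thin slab along each facet of the remaining cone. The slabs can be strongly correlated, so a direct second-moment bound does not show that the column hits one with high probability. We compare them with slabs of constant width, whose behavior is controlled by the central limit theorem.

**Lemma 3.** (Covering by thin slabs) *Fix positive constants $R,K,\rho,\alpha$. Let $Y\in\mathbb R^d$ have i.i.d. coordinates from a fixed log-concave density with mean zero and variance one. For each $d$, take $1\le N\le e^{Kd}$ affine functions $\ell(y)=a^Ty+t$, with $\|a\|=1$ and $|t|\le R$, such that:*

- **(S1)** *Every ball of radius $\rho$ contains the vectors $a$ of at most $e^{-\alpha d}N$ members.*
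- **(S2)** *Distinct members satisfy $\|a\pm\tilde a\|+|t\pm\tilde t|\ge d^{-K}$, for both choices of the common sign.*

*If $\varepsilon N\to\infty$ as $d\to\infty$, then with probability tending to one some member satisfies $0<\ell(Y)\le\varepsilon$.*

We show that most facets of a random system form such a family. This gives the main result.

**Theorem 4.** *There is an absolute constant $C_0$, and a constant $c_0=c_0(\nu,\delta)>0$, such that in the log-concave model w.h.p.*

$$\frac{f}{n\log n}\le\beta^*\le n^{C_0}f\qquad\text{and}\qquad e^{c_0n}\le f\le2^{n+m}.$$

*The lower bound on $\beta^*$ already holds for the single objective $\theta^Tx=x_n$. If $\nu$ is supported on $[0,\infty)$, the right-hand side that witnesses it is non-negative.*

All proofs are in Appendix A.

## 4 Applications

### 4.1 The Empirical Multiplier

The uniform, half-normal and Beta(2,2) densities are log-concave and supported on $[0,\infty)$. A union bound gives $\sin p=\min_{i,j}|M_{ij}|/\|M_i\|\ge n^{-3}$ w.h.p., so the empirical multiplier of [1] is $O(n^{5.5})$. By Theorem 4, it is too small by an exponential factor in both (I) and (II).

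This concerns guarantees for all right-hand sides, which is the form of the bounds in [1]. Our witness depends on the matrix. A particular right-hand side with a well-centered feasible point can admit a much smaller multiplier [10].

### 4.2 Packing Constraints with a Budget

Without equalities, the exponent $1.5$ of [1] can be lowered to $0.5$, and no further.

**Proposition 5.** *Let $m_2=0$, and let $A\ge0$ have unit rows whose nonzero entries are at least $a$. Then $\beta^*\le1+\sqrt n/a$. For $n\ge2$ and $0<a\le1/\sqrt2$, some such matrix has $\beta^*\ge\sqrt{(n-1)/2}\,/a$.*

The portfolio and provisioning problems of [1] use the budget equality. Adding it to a random packing system has the following effect.

**Corollary 6.** *Let $A$ have $\delta n\le m_1\le n/\delta$ rows, with i.i.d. entries from a fixed log-concave density on $[0,\infty)$. There is a constant $c_1>0$ such that w.h.p.:*

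1. *The system $Ax\le b$, $x\ge0$ has $\beta^*\le n^4$.*
2. *After adding $\sum_jx_j=1$, there are $b\ge0$ and $\theta\in\{0,1\}^n$ for which the true optimum is $0$, while the softened optimum is at least $1-o(1)$ for every $\beta\le e^{c_1n}$.*

Since $0\le\theta^Tx\le1$ on the simplex, the error is essentially the whole range of the objective.

### 4.3 Condition Measures of Polytopes

Two quantities govern linear convergence bounds for Frank–Wolfe methods on a polytope $P$. The *vertex-facet distance* $\mathrm{vf}(P)$ is the least distance from a facet's hyperplane to a vertex off that facet [7]. The *facial distance* $\Phi(P)$ is the least distance from a nonempty proper face to the convex hull of the other vertices. It equals the pyramidal width [6] of the vertex set [5].

**Corollary 7.** *Let $P$ be the convex hull of $n>d$ random points in $\mathbb R^d$, and let $f$ be its number of facets.*

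1. *If all coordinates are independent with densities at most $\phi$, where $\phi\ge1$, then $\Phi(P)\ge\varepsilon/(8n^{4.5}\phi f)$ with probability at least $1-\varepsilon$.*
2. *If the coordinates are i.i.d. with a fixed log-concave density and $\delta n\le d\le(1-\delta)n$, then w.h.p.*

$$n^{-5}\le f\cdot\Phi(P)\le f\cdot\mathrm{vf}(P)\le n\log n.$$

## 5 Related Work

**Error bounds and exact penalties.** The optimal multiplier is a Hoffman constant [2]. Peña, Vera and Zuluaga [3] characterize such constants. Lemma 1 is a conic relative of the geometric description of polytope conditioning by Peña and Rodríguez [5]. Badly conditioned worst-case examples are classical, even with 0/1 entries [11].

**Conditioning of random polytopes and submatrices.** Rademacher and Shu [4] prove that a smoothed simplex is polynomially conditioned. They also prove that a Gaussian polytope in proportional dimension has exponentially small vertex-facet distance with probability bounded below. Corollary 7 explains both results by the facet count. It extends the first to all polytopes. For the second, it gives matching bounds, probability tending to one, and non-Gaussian laws.

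Shmalo [8] and Yang, Wen and Shmalo [9] find the exponential rate of the least singular value over all square row submatrices of a tall random matrix. That quantity ignores the requirement that a hyperplane support the cone, so it gives no lower bound on $\beta^*$.

**Techniques.** Holding out a point, intersecting slabs in pairs, and counting facets through neighborliness all come from [4]. Separating nearly sparse directions is standard [13]. Lemma 9 is in the spirit of the gap arguments of Beier and Vöcking [12], and Step 2 of Lemma 3 is related to the Gaussian limits of Diaconis and Freedman [14]. The main additions here are the comparison of two slab widths and the control of gaps by the realized facet count.

## 6 Conclusion

In the log-concave model, the least multiplier valid for all right-hand sides equals the facet count of $\mathcal K$ up to polynomial factors, and is exponential. Two questions are not settled here: the base of the exponential for a given density, and the lower bound outside proportional dimension.

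## Appendix A. Mathematical Proofs

We write $r=(b,c)$. The number of random rows is $d\in\{m-1,m\}$, and $u'$ is the restriction of $u\in\mathbb R^m$ to those rows. The letter $C$ denotes constants independent of the dimensions, which may change from line to line.

In the log-concave model, let $\mu$ and $\sigma^2$ be the mean and variance of $\nu$. Let $X\in\mathbb R^{d\times n}$ have entries $(M_{ij}-\mu)/\sigma$ and columns $X_j$. A facet with $u'\ne0$ determines an affine function $\ell_u$ by

$$u^Tv_j=\sigma\|u'\|\,\ell_u(X_j),\qquad\ell_u(y)=a^Ty+t,\qquad a=\frac{u'}{\|u'\|},\quad t=\frac{u^T\mathbb Ev_1}{\sigma\|u'\|}.\tag{2}$$

We use three known facts.

- **(F1)** Log-concavity is preserved by products and by surjective affine maps. Isotropic log-concave densities in dimensions one and two are bounded by an absolute constant. A log-concave variable $\xi$ with mean zero and variance one satisfies $\mathbb P(\xi\le0)\ge1/e$ and $\mathbb P(|\xi|>s)\le e^{1-s}$ [15].
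- **(F2)** W.h.p., $\|X\|_{\rm op}\le C\sqrt n$ [16].
- **(F3)** If log-concave densities on $\mathbb R^2$ converge in distribution to a law with a continuous density, then they converge uniformly [17, Proposition 2].

### A.1 Lemma 8

Define $\bar g(u)$ like $g(u)$, but with the minimum over all generators, and put $\bar g=\min_u\bar g(u)$. The following lemma lets us ignore slack vectors.

**Lemma 8.** *In a regular system, if $\bar g(u)\le Q^{-2}$, then $g(\tilde u)\le Q^3\bar g(u)$ for some facet $\tilde u$ equal or adjacent to $u$. In particular, $\bar g\ge Q^{-3}\min(g,1)$.*

*Proof.* We may assume that $\varepsilon=\bar g(u)$ is attained at a slack vector $e_i$. Let $S$ be the set of generators in the facet. Expand $e_i-\varepsilon u$ in the basis $S$ of $u^\perp$, and let $w_j$ be the coefficient of the column $v_j$.

Row $i$ of this expansion gives $\sum_jw_jM_{ij}=1-\varepsilon^2$. Hence $\sum_j|w_j|\ge1/(2\Lambda)$ and $\sum_j|w_j|B_{1j}\ge1/(2\Lambda^2)$. The positive row gives $|\sum_jw_jB_{1j}|\le\varepsilon\le1/(4\Lambda^2)$. Therefore some $v_j\in S$ has

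$$w_j\le-\frac1{8n\Lambda^3}\le-Q^{-3}.$$

Choose $\xi\perp u$ with $\xi^Tv_j=1$ and with $\xi$ orthogonal to the rest of $S$. Then $\xi^Te_i=w_j$. The largest $\tau$ for which $u+\tau\xi$ is non-negative on all generators thus satisfies $0<\tau\le Q^3\varepsilon$. The vector $u+\tau\xi$ is normal to an adjacent facet, has norm at least one, and takes the value $\tau$ on $v_j$. ∎

### A.2 Lemma 1

*Lower bound.* Choose $u$ and $j$ with $u^Tv_j=g$, and let $S$ be the set of generators in that facet. Since $v_j-gu\in\operatorname{span}S$, there is a vector $h$ supported on $S\cup\{v_j\}$ with

$$h_j=1,\qquad Vh=gu.\tag{3}$$

Take $r=Vh^-$ and the objective $x_j$. The problem is feasible. Since $u^Tr=0$, every $z\ge0$ with $Vz=r$ is supported on $S$, so the optimum is zero.

Let $x$ consist of the first $n$ coordinates of $h^+$. Then $x_j=1$, and $Vh^+-r=gu$ gives $\pi(x)\le g\sqrt m/\min_i\|M_i\|$. Exactness requires $\beta\pi(x)\ge1$, which is the claimed bound. The same argument works with any positive value $u^Tv_j$ in place of $g$.

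*Upper bound.* Let $y$ be an optimal dual solution of (1). Thus $V^Ty\ge(\theta,0)$, and $y^Tr$ is the optimal value. Put $s=M^Ty-\theta\ge0$. For every $x$,

$$\theta^Tx=y^Tr+y^T(Mx-r)-s^Tx\le y^Tr+\max_{i,j}\{|y_i|\|M_i\|,\,s_j\}\,\pi(x).\tag{4}$$

The maximum is at most $Q\|y\|+1$. As $V$ has full row rank, we may take $y$ to be a vertex of the dual polyhedron. Its constraints are then tight on a set $S$ of $m$ generators.

Let $w$ equal $1$ on the inequality rows, $Q^2$ on the first row of $B$, and $0$ elsewhere. Then $\|w\|\le2Q^2$, and $w^Tv\ge1$ for every generator $v$. So $y+w$ lies in the dual cone of $\mathcal K$, and we can write $y+w=\sum_k\lambda_ku_k$ with facet normals $u_k$ and $\lambda_k\ge0$. No facet contains all of $S$, so

$$\bar g\sum_k\lambda_k\le\sum_{v\in S}(y+w)^Tv\le m(1+2Q^3)\le3Q^4.$$

Hence $\|y\|\le2Q^2+3Q^4/\bar g$. Lemma 8 and $Q\ge3$ finish the proof. ∎

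### A.3 Lemma 9 and Theorem 2

Put $\gamma(u)=g(u)/\|u'\|_\infty$, with $\gamma(u)=\infty$ if $u'=0$. We first note that

$$g(u)\le\tfrac12\quad\Longrightarrow\quad\gamma(u)\le4Q\,g(u).\tag{5}$$

Indeed, the budget coordinate of $u$, if present, has absolute value at most $\frac12+m\Lambda\|u'\|_\infty$. Hence $1\le\|u\|_1\le\frac12+2Q\|u'\|_\infty$.

**Lemma 9.** *In the smoothed model, for every $\varepsilon>0$, both*

$$\mathbb P\big(\exists u:\gamma(u)\le\varepsilon/f\big)\qquad\text{and}\qquad\mathbb E\,\frac{\#\{u:\gamma(u)\le\varepsilon\}}{f}$$

*are at most $(n+m)^3\phi\varepsilon$.*

*Proof.* Fix a random row $i$, a column $j$ and a sign $\zeta$. Condition on all entries except $M_{ij}$. Let $\mathcal U$ be the set of vectors $w$ with $w_i=\zeta$ that are non-negative on all generators other than $v_j$ and vanish on $m-1$ of them. This set does not depend on $M_{ij}$, and $|\mathcal U|\le2^{n+m}$.

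For $w\in\mathcal U$, write $w^Tv_j=\zeta M_{ij}-\tau_w$. Order the thresholds as $\tau_1\le\tau_2\le\cdots$. If $\zeta M_{ij}>\tau_k$, then the first $k$ vectors are normals of distinct facets of $\mathcal K$, so $f\ge k$.

Every facet with finite $\gamma(u)$, after division by $\|u'\|_\infty$, occurs in one of these lists with $\gamma(u)=\zeta M_{ij}-\tau_k>0$. The contributions of $(i,j,\zeta)$ to the two quantities are therefore at most

$$\sum_k\mathbb P(0<\zeta M_{ij}-\tau_k\le\varepsilon/k)\qquad\text{and}\qquad\sum_k\frac1k\,\mathbb P(0<\zeta M_{ij}-\tau_k\le\varepsilon).$$

Each is at most $\phi\varepsilon\sum_{k\le|\mathcal U|}1/k\le\phi\varepsilon(n+m+1)$. There are at most $2nm$ triples, and $2nm(n+m+1)\le(n+m)^3$. ∎

*Proof of Theorem 2.* With probability at least $1-\varepsilon$, every facet has $\gamma(u)>\varepsilon/(Q^3\phi f)$. By (5), $g\ge\varepsilon/(4Q^4\phi f)$. Apply Lemma 1. ∎

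### A.4 Lemma 3

We may assume $\rho\le1$. Condition (S1) implies $N\ge e^{\alpha d}$. By decreasing $\varepsilon$, we may assume $1/N\le\varepsilon\le d/N$. For $s>0$, put

$$\psi_s=s^{-1}\mathbf 1_{(0,s]},\qquad Z_s=\frac1N\sum_\ell\psi_s(\ell(Y)).$$

Call a coordinate of a unit vector *large* if its absolute value exceeds $d^{-1/4}$. There are at most $\sqrt d$ large coordinates.

**Step 1.** *There is $C_1=C_1(\rho)$ such that, for every fixed $s\in(0,1)$,*

$$\limsup_{d\to\infty}\mathbb E(Z_\varepsilon-Z_s)^2\le C_1s.\tag{6}$$

Put $\chi=\psi_\varepsilon-\psi_s$. The expectation in (6) is the average of $\mathbb E[\chi(\ell(Y))\chi(\tilde\ell(Y))]$ over ordered pairs. Let $\Sigma$ be the set of vectors with at most $2\sqrt d$ nonzero entries. Call a pair *good* if

$$\operatorname{dist}(a,\Sigma)\ge\rho/2\qquad\text{and}\qquad\operatorname{dist}(\tilde a,\mathbb Ra+\Sigma)\ge\rho/2.$$

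For fixed $a$, both $\Sigma$ and $\mathbb Ra+\Sigma$ are unions of $e^{o(d)}$ subspaces of dimension at most $2\sqrt d+1$. The unit vectors within $\rho/2$ of either set are thus covered by $e^{o(d)}$ balls of radius $\rho$. By (S1), all but an $e^{-\alpha d/2}$ fraction of the pairs are good.

*Good pairs.* Set to zero the coordinates that are large in $a$ or in $\tilde a$, obtaining $w$ and $\tilde w$. Then $\|w\|\ge\rho/2$ and $\operatorname{dist}(\tilde w,\mathbb Rw)\ge\rho/2$. Their Gram matrix has determinant at least $\rho^4/16$ and trace at most $2$.

Take any sequence of good pairs. By Lyapunov's central limit theorem, along a subsequence $(w^TY,\tilde w^TY)$ converges to a Gaussian vector whose covariance obeys the same bounds. The remaining part of $(\ell(Y),\tilde\ell(Y))$ is independent of this part and has bounded second moment. Along a further subsequence, the joint law therefore converges to a convolution with that Gaussian. The limiting density is Lipschitz, with a constant depending only on $\rho$. By (F1) and (F3), the joint densities converge uniformly.

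The function $\chi$ is supported on $[0,s]$, has integral zero, and has $L^1$ norm at most $2$. It follows that $\mathbb E[\chi(\ell(Y))\chi(\tilde\ell(Y))]\le C_1s+o(1)$, uniformly over good pairs.

*Other pairs of distinct members.* We use

$$\chi(\ell)\chi(\tilde\ell)\le\psi_\varepsilon(\ell)\psi_\varepsilon(\tilde\ell)+s^{-2}.$$

If $\|a\pm\tilde a\|\ge d^{-K-3}$ for both signs, then the joint density is at most $d^{O(1)}$ by (F1). Otherwise, for one sign, $\|a\pm\tilde a\|<d^{-K-3}$, and (S2) gives $|t\pm\tilde t|\ge d^{-K}/2$. Lying in both slabs then forces $|(a\pm\tilde a)^TY|\ge d^{-K}/4$. This has probability at most $e^{1-d^3/4}\le\varepsilon^2$.

In either case $\mathbb E[\psi_\varepsilon(\ell(Y))\psi_\varepsilon(\tilde\ell(Y))]\le d^{O(1)}$. These pairs contribute at most $e^{-\alpha d/2}(d^{O(1)}+s^{-2})=o(1)$.

*Diagonal pairs.* These contribute at most $(C/\varepsilon+s^{-2})/N=o(1)$. This proves (6).

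**Step 2.** *For every $q\in(0,1)$ there is $\lambda>0$ with the following property. For every fixed $s\in(0,1)$ and every sequence of events $G$ with $\mathbb P(G)\ge q$,*

$$\mathbb E[\mathbf 1_GZ_s]\ge q\lambda/16\quad\text{for all large }d.\tag{7}$$

Let $\lambda$ be the minimum on $[0,1]$ of the normal densities whose mean has square at most $2(R^2+1)/q$ and whose standard deviation lies in $[\rho/2,1]$. It does not depend on $s$. If (7) fails, then along a subsequence at least half of the members satisfy

$$\mathbb E[\mathbf 1_G\psi_s(\ell(Y))]<q\lambda/8.\tag{8}$$

Classify these members by their set $T$ of large coordinates, and by the entries of $(a_T,t)$ rounded to multiples of $1/d$. There are $e^{o(d)}$ classes. By (S1), a largest class contains a list $\ell_1,\ell_2,\dots$, of length tending to infinity, whose vectors $a$ are pairwise at distance at least $\rho$. Let $w_k$ be the part outside $T$ of the $k$-th vector.

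By Ramsey's theorem, after shortening the lists and passing to a subsequence, we may assume that the lengths still tend to infinity and that

$$w_k^Tw_l\to\omega\quad(k\ne l),\qquad\|w_k\|^2\to\omega+\tau^2.$$

Here $\omega\ge0$, because the limiting Gram matrices of every size are positive semidefinite. Also $2\tau^2\ge\rho^2$ and $\tau\le1$.

The variables $t+a_T^TY_T$ agree within the class up to $o(1)$ in $L^2$, and they are independent of $Y_{T^c}$. Pass to a subsequence on which they converge in distribution. For every fixed $L$, the central limit theorem gives

$$(\ell_k(Y))_{k\le L}\ \Longrightarrow\ (W+\tau\xi_k)_{k\le L},$$

where the $\xi_k$ are i.i.d. standard Gaussians independent of $W$, and $\mathbb EW^2\le R^2+1$.

With probability at least $1-q/2$, we have $W^2\le2(R^2+1)/q$. Given such a $W$, the variables $\psi_s(W+\tau\xi_k)$ are independent, are bounded by $1/s$, and have mean at least $\lambda$. They are almost surely evaluated at continuity points of $\psi_s$. Hence, for a large fixed $L$ and all large $d$,

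$$\mathbb P\Big(\frac1L\sum_{k\le L}\psi_s(\ell_k(Y))>\frac\lambda2\Big)\ge1-\frac{3q}4.$$

This event meets $G$ in probability at least $q/4$. So the left side of (8), averaged over $\ell_1,\dots,\ell_L$, is at least $q\lambda/8$. This contradiction proves (7).

**Step 3.** Let $G=\{Z_\varepsilon=0\}$, and suppose that $\mathbb P(G)\ge q>0$ along a subsequence. By (7), Cauchy–Schwarz and (6),

$$q\lambda/16\le\mathbb E[\mathbf 1_G(Z_s-Z_\varepsilon)]\le\sqrt{C_1s}+o(1).$$

This fails for small $s$. Hence $\mathbb P(G)\to0$. ∎

### A.5 Lemma 10

**Lemma 10.** *In the log-concave model, $f\ge e^{c_0n}$ w.h.p., for some $c_0=c_0(\nu,\delta)>0$.*

*Proof.* Deleting an inequality row cannot increase $f$, since a facet normal of the smaller system, extended by zero, is a facet normal of the larger one. We may therefore assume $\delta n/2\le d\le m\le(1-\delta)n$. In case (II), we may also assume $m_1=0$.

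We claim that for a small constant $\kappa\in(0,1)$, w.h.p.

$$\text{no }h\ne0\text{ satisfies both }\|h\|_1\le\kappa\sqrt n\,\|h\|\text{ and }Xh\ge0.\tag{9}$$

For a fixed unit $h$, the coordinates of $Xh$ are independent standardized log-concave variables. By (F1) and Chernoff's bound, there is $c_2>0$ such that $\|(Xh)^-\|\ge c_2\sqrt n$ except with probability $e^{-c_2n}$. By (F2), it suffices to have this bound on a net, of small constant mesh, of the unit vectors with $\|h\|_1\le\kappa\sqrt n$. Each such vector is within $\sqrt\kappa$ of its restriction to its $\lceil\kappa n\rceil$ largest coordinates. For small $\kappa$, there is thus a net of size at most $e^{c_2n/2}$, and (9) follows.

Put $k=\lfloor\kappa^2n/9\rfloor$, and suppose that a set $T$ of $k$ columns lies in no facet. Then $M\mathbf 1_T$ is interior to $\mathcal K$, so it is a strictly positive combination of the generators. Let $x>0$ be the vector of column coefficients, and put $h=\mathbf 1_T-x$. Then $h$ is negative outside $T$, $Ah\ge0$, and $Bh=0$. Write $s=\sum_jh_j$.

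In case (I), $s=0$, and so $Xh\ge0$. In case (II), $\sigma Xh=-\mu s\mathbf 1$ with $\mu>0$. Then $Xh$ or $-Xh$ is non-negative, and (F2) gives $|s|\le C\|h\|$. In both cases,

$$\|h\|_1=2\|h^+\|_1-s\le(2\sqrt k+C)\|h\|\le\kappa\sqrt n\,\|h\|,$$

which contradicts (9). So every set of $k$ columns lies in a facet, and

$$f\ge\binom nk\Big/\binom{m-1}k\ge(1-\delta)^{-k}.\qquad∎$$

### A.6 Lemma 11

**Lemma 11.** *In the log-concave model, for every $\eta>0$ there are $R,\rho>0$ such that, in the notation (2), w.h.p.:*

1. *At most $e^{\eta n}$ facets have $u'=0$ or $|t|>R$.*
2. *Every ball of radius $\rho$ contains the vectors $a$ of at most $e^{\eta n}$ of the other facets.*

*Proof.* For a facet, let $J$ be the set of columns it contains. Let $I$ be the set of random rows, omitting those whose slack vector lies in the facet. The pair $(I,J)$ determines the facet, $a$ is supported on $I$, and

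$$|J|-|I|=m-1-d\in\{-1,0\}.$$

Choose $\kappa>0$ so that, for large $n$, a set of size $n+d$ has at most $e^{\eta n/2}$ subsets of size at most $3\kappa n$. We work on the event in (F2).

At most $e^{\eta n/2}$ facets have $|J|<\kappa n$. These include any facet with $u'=0$. For the rest,

$$\kappa nt^2\le\sum_{j\in J}(a^TX_j)^2\le Cn,$$

which proves part 1.

For part 2, we claim that for a small constant $\rho_1$, w.h.p. there are no sets $I,J$ and no pair $(a,t)$ with

$$|J|\ge|I|+\kappa n,\quad\operatorname{supp}a\subseteq I,\quad\tfrac12\le\|a\|\le1,\quad|t|\le R,\quad\sum_{j\in J}(a^TX_j+t)^2\le\rho_1^2n.\tag{10}$$

For fixed $I$ and $J$, take a $\rho_1$-net of the admissible pairs $(a,t)$, of size at most $(C/\rho_1)^{|I|+1}$. If (10) holds, then at some net point the vector $(a^TX_j+t)_{j\in J}$ has norm at most $C\rho_1\sqrt n$. Its coordinates are independent with bounded densities, and $|J|\ge\kappa n$. By the volume of the ball, this event has probability at most $(C\rho_1)^{|J|}$. The union bound over $I$, $J$ and the net is at most $C^n\rho_1^{\kappa n-1}$, with $C$ independent of $\rho_1$. The claim follows.

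Now suppose that two of the remaining facets satisfy $\|a-\tilde a\|+|t-\tilde t|\le\rho_2$. The restriction $\hat a$ of $a$ to $I\cap\tilde I$ is within $\rho_2$ of both $a$ and $\tilde a$. Hence

$$\sum_{j\in J\cup\tilde J}(\hat a^TX_j+t)^2\le C\rho_2^2n.$$

For small $\rho_2$, the claim gives $|J\cup\tilde J|<|I\cap\tilde I|+\kappa n$. Therefore

$$|J\triangle\tilde J|+|I\triangle\tilde I|\le2\kappa n+2\le3\kappa n.$$

So each remaining facet has at most $e^{\eta n/2}$ remaining facets within distance $\rho_2$. Take $\rho=\rho_2/4$, and split $[-R,R]$ into a constant number of intervals of length at most $\rho_2/2$. ∎

### A.7 Theorem 4

By (F1) and Chernoff's bound, w.h.p. $\Lambda\le n^2$, $Q\le n^4$, and $\min_i\|M_i\|\ge\sqrt n/C$. Theorem 2 with $\varepsilon=1/n$ gives the upper bound on $\beta^*$. Lemma 10 gives the lower bound on $f$, and counting sets of generators gives $f\le2^{n+m}$.

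For the lower bound on $\beta^*$, delete the last column. Let $\mathcal K_0$ be the resulting cone and $f_0$ its number of facets. A facet of $\mathcal K$ that avoids $v_n$ is a facet of $\mathcal K_0$. A facet that contains $v_n$ is adjacent to one that avoids it. Hence

$$f\le mf_0.$$

The smaller system belongs to the log-concave model with parameter $\delta/2$. By Lemma 10, $f_0\ge e^{2\eta n}$ w.h.p., for some constant $\eta>0$.

By Lemma 9 and Markov's inequality, w.h.p. at most an $n^{-2}$ fraction of its facets have $\gamma(u)\le n^{-6}$. By (5), at most that fraction have $g(u)\le n^{-11}$. By Lemma 8, at most an $m/n^2=o(1)$ fraction have $\bar g(u)\le n^{-23}$. Discard these last facets and those in Lemma 11(1). There remain $N\ge f_0/2$ facets.

Their affine functions satisfy (S1), by Lemma 11(2). To verify (S2), take two of them, $u$ and $\tilde u$, and a generator that lies in the second facet but not in the first.

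- If it is a column $v_j$, then $\ell_u(X_j)\ge n^{-23}/\sigma$, $\ell_{\tilde u}(X_j)=0$, and $\|X_j\|\le C\sqrt n$.
- If it is a slack vector $e_i$, then $a_i\ge n^{-23}$ and $\tilde a_i=0$.

Either case gives (S2).

Condition on the first $n-1$ columns, and apply Lemma 3 with $Y=X_n$ and $\varepsilon=\sqrt{\log n}/N$. The lemma holds for every sequence of admissible families, so its conclusion is uniform over them. Thus w.h.p. some facet $u$ of $\mathcal K_0$ satisfies

$$0<u^Tv_n\le\sigma\ell_u(X_n)\le\frac{Cn\sqrt{\log n}}{f}.\tag{11}$$

Since $u^Tv_n>0$, this is also a facet of $\mathcal K$. The construction (3) with $j=n$ gives

$$\beta^*\ge\frac{f}{Cn\sqrt{\log n}}\ge\frac f{n\log n}$$

for large $n$. Its objective is $x_n$. Its right-hand side $Vh^-$ is non-negative whenever $M$ is. ∎

### A.8 Proposition 5

Feasibility implies $b\ge0$. Among the optimal solutions of the dual problem $\min\{b^Ty:y\ge0,\ A^Ty\ge\theta\}$, choose one that minimizes $\|y\|_1$. If $y_i>0$, then some tight column $j$ has $A_{ij}\ge a$, since otherwise $y_i$ could be decreased. Summing the tight constraints gives $a\|y\|_1\le\|\theta\|_1\le\sqrt n$. Inequality (4) now gives $\beta^*\le1+\sqrt n/a$.

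For the example, take the constraints $\sqrt{1-a^2}\,x_1+ax_j\le0$ for $2\le j\le n$. The feasible set is $\{0\}$. The point with $x_1=-1$ and $x_j=\sqrt{1-a^2}/a$ for $j\ge2$ has $\pi(x)=1$. With $\theta=x/\|x\|$, we get $\beta^*\ge\|x\|\ge\sqrt{(n-1)/2}\,/a$. ∎

### A.9 Corollary 6

W.h.p. all normalized entries are at least $n^{-3}$, so Proposition 5 gives part 1.

For part 2, the system is in case (I) with parameter $\delta/2$. By (11) and Lemma 10, $g\le e^{-2c_1n}$ w.h.p., for some $c_1>0$. Take $h$ from (3). Let $x^0$ and $x^1$ be the first $n$ coordinates of $h^-$ and $h^+$, respectively. The budget row gives

$$\big|\|x^1\|_1-\|x^0\|_1\big|\le g,$$

and $\|x^1\|_1\ge1$. Divide $h$, $x^0$ and $x^1$ by $\|x^0\|_1\ge1-g$, so that $r=Vh^-$ has budget one.

The generators in a facet are linearly independent, so $x^0$ is the only feasible point. Let $\theta$ be the indicator of the support of $x^1$. Then $\theta^Tx^0=0$, while for $\beta\le e^{c_1n}$,

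$$\theta^Tx^1-\beta\pi(x^1)\ge1-2g-C\beta g=1-o(1).\qquad∎$$

### A.10 Corollary 7

We first note that

$$\mathrm{vf}(P)/d\le\Phi(P)\le\mathrm{vf}(P).$$

The second inequality is [4, Theorem 2.25]. For the first, write a nonempty proper face as an intersection of at most $d$ facets. The sum of their inward signed distance functions is affine and $d$-Lipschitz. It vanishes on the face and is at least $\mathrm{vf}(P)$ on every other vertex.

Take $m_1=0$, and let the columns of $B$ be the points, each preceded by a budget coordinate $1$. Facets of $P$ correspond to facets of $\mathcal K$. The distance from the $j$-th point to the hyperplane of $u$ is $u^Tv_j/\|u'\|$. Hence $\mathrm{vf}(P)\ge\min_u\gamma(u)/\sqrt d$, and Lemma 9 with $m=d+1\le n$ gives part 1.

In part 2, the lower bound follows from part 1 with $\varepsilon=n^{-1/4}$. For the upper bound, w.h.p. $\|X_n\|^2\ge d/2$ and, by (F1), $|X_n^TX_j|\le\|X_n\|\log^2n$ for all $j<n$. So the last point is a vertex. By (2) and (11), its distance to the hyperplane of some facet is positive and at most $Cn\sqrt{\log n}/f\le n\log n/f$. ∎
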